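# The Learning Curve of Self-Directed Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner sees a pool of unlabeled examples, chooses the order in which to predict their labels, and pays only for wrong predictions. For halfspaces on $n$ uniformly random points of the unit sphere in $\mathbb R^d$, Diakonikolas, Kontonis, Tzamos, and Zarifis showed that $O(d\log\log n)$ mistakes suffice to label the whole pool. We ask what it costs to label only part of it.

Let $L=\ln(n/d)$ and $d\ll n\le d^{o(d)}$. We prove that the optimal number of mistakes for labeling $99\%$ of the pool is $(1+o(1))\,d\ln L/L$. This is sublinear in the dimension, and it *decreases* as the pool grows. It is also a sharp threshold: with a slightly smaller budget, no learner labels even $1\%$. More generally, we determine the optimal number of mistakes among the first $N$ predictions, up to lower-order terms, all the way to $N=n$. A polynomial-time learner attains these bounds. The main tool for the threshold is a Blaschke–Santaló-type inequality that holds simultaneously for all subsets of a random pool.

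## 1 Introduction

In the mistake-bound model [Lit88], a learner predicts the labels of examples one after another and is told the truth after each prediction. Self-directed learning [GRS93, GS94] gives the learner control of the order. It can then start with the examples it is sure about and postpone the others, and it can stop before the pool is exhausted. We keep track of the cost of stopping at each possible time.

**Definition 1 (Self-Directed Learning Curve).** Let $X=\{x^{(1)},\dots,x^{(n)}\}$ consist of independent uniform points of the unit sphere $\mathbb S_d\subset\mathbb R^d$. They are labeled by $x\mapsto\operatorname{sign}(w^*\cdot x)$, where the unknown unit vector $w^*$ is independent of $X$. The learner sees $X$. At each step it selects a new point of $X$, predicts its label, and receives the true label. We write $\operatorname{err}(N)$ for the number of wrong predictions in the first $N$ steps.

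**Remark 2 (Three Goals).** In the terminology of [DKTZ23], *weak* learning corresponds to $N=0.01n$, *strong* learning to $N=(1-\epsilon)n$, and *perfect* learning to $N=n$.

**Known Bounds.** Diakonikolas, Kontonis, Tzamos, and Zarifis [DKTZ23] gave a perfect learner on the sphere with $O(d\log\log n)$ mistakes. They also gave a strong learner for arbitrary pools, with $\widetilde O(d^2)$ mistakes for constant $\epsilon$. For random orders they showed that even weak learning on the sphere costs $\Omega(d\log n)$ mistakes (for $n\ge d^2$, say).

**Partial Labeling on the Sphere.** These results do not determine the cost of weak or strong *self-directed* learning on the sphere. One might guess $\Theta(d)$, since there are $d$ parameters to learn. However, the usual $\Omega(d)$ lower bound uses a shattered set of $d$ points, and a strong learner is free to skip those points.

> *How many mistakes does it take to label most of a random pool, and is it any cheaper to label a small fraction?*

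### 1.1 Our Results and Techniques

Throughout the paper,
$$d\to\infty,\qquad n/d\to\infty,\qquad \ln n=o(d\ln d),\qquad L=\ln\frac nd,\qquad M_*=\frac{d\ln L}{L}.\tag{1}$$
The upper limit on $n$ says exactly that $M_*\to\infty$.

**Informal Theorem 3 (A Threshold for Weak and Strong Learning).** *For every fixed $\alpha\in(0,1)$, the optimal number of mistakes for labeling $\alpha n$ points is $(1+o(1))M_*$.*

Thus labeling $99\%$ of a larger pool takes fewer mistakes in total. The cost is asymptotic to $d\ln\ln d/\ln d$ for $n=d^2$, to $\frac12\sqrt d\ln d$ for $n=e^{\sqrt d}$, and to $\ln d$ for $n=e^d$. Moreover, the leading term does not depend on $\alpha$.

This is one part of a complete learning curve. For $d\le N\le n$, define $\Phi=\Phi_1+\Phi_2$ by
$$\Phi_1(N)=\frac d{2L}\ln\frac{L\,(1+\ln(N/d))}{1+\ln(n/N)},\qquad \Phi_2(N)=d\ln\frac{L}{\ln\big(e+(n-N)/d\big)}.$$

**Informal Theorem 4 (The Optimal Learning Curve).** *For every $d\le N\le n$, the optimal value of $\operatorname{err}(N)$ is $(1+o(1))\Phi(N)+o(M_*)$. The upper bound is achieved in polynomial time, and the lower bound holds for all randomized learners.*

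The formal statements are Theorems 5, 10, and 15. Here are the main cases.

| Points labeled | Optimal mistakes, up to a factor $1+o(1)$ |
|---|---|
| $d(n/d)^q$, with $q\in(0,1)$ fixed | $M_*/2$ |
| $\alpha n$, with $\alpha\in(0,1)$ fixed | $M_*$ |
| $(1-\epsilon)n$, with $e^{-o(L)}\le\epsilon\le 1/2$ | $(d/L)\ln(L/\epsilon)$ |
| $n-d(n/d)^q$, with $q\in(0,1)$ fixed | $d\ln(1/q)$ |
| $n$ | $d\ln L$ |

In particular, perfect learning costs a factor $(1+o(1))\ln(n/d)$ more than labeling $99\%$.

Our learner uses the largest-margin order and the update rule of [DKTZ23]. We analyze all hypotheses at once, so the pool need not be split into a separate bucket for each update.

For the lower bound, note that the position of a mistake among $N$ predictions conveys about $\ln(N/d)$ nats. Mistakes are therefore informative only after many points have been labeled. Our main geometric result, Proposition 12, shows that labeling many points already requires much information about $w^*$. Together these facts limit how fast information can grow. Near the end of the pool we need a further counting argument over scales, given in Section 4.

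### 1.2 Related Work

The closest work is [DKTZ23]. Lemma 6 is theirs, as is the observation that a largest-margin mistake at angle $\theta$ reduces $\ln\tan\theta$ by an amount of order $\ln(n\theta)/d$. The update is the relaxation step of [Agm54, MS54], used in [DV04]. A logarithmic gain from choosing the most violated constraint in Gaussian linear systems is studied in [HN19].

General self-directed mistake bounds are treated in [BKM97, DH24], and [KMT24] connects the model to active learning with region queries. Precise high-dimensional constants for margin-based active learning from a stream appear in [CMM26]. In that model label queries have a cost, and the learner does not choose the order. We know of no earlier $o(d)$ bound for strong self-directed learning on the sphere, and of no earlier growing lower bound for weak self-directed learning there.

Several of our tools have a history. Measuring information by the volume of the version space follows [HKS94]. Describing a run by the positions of its mistakes is standard; see [BPS09]. Lemma 11 is a robust relative of the spherical Blaschke–Santaló inequality [GHS03], and we derive it from the rearrangement theorem of [BT76]. Its transfer to subsets of a sample is in the spirit of dependent random choice [FS11].

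Conventions and the standard Facts A–F are collected in Appendix A.

## 2 An Optimal Learner on $\mathbb S_d$

**Theorem 5 (Upper Bound).** *Assume (1) and fix $\delta\in(0,1/10)$. There is a $\operatorname{poly}(d,n)$-time learner which, given $N\in[d,n]$, satisfies the following for every $w^*$. With probability $1-o(1)$,*
$$\operatorname{err}(N)\le(1+\delta)\Phi(N)+\delta M_*.$$

### 2.1 Roadmap of the Proof of Theorem 5

Let $\theta$ be the angle between the hypothesis $u$ and $w^*$. Averaging $d/L$ labeled points gives $\tan^2\theta\approx L$. Each largest-margin mistake then multiplies $\tan^2\theta$ by about $e^{-2L/d}$, so $M_*$ mistakes bring it to about $1/L$. After that, only $O(d/L)$ updates can have margin of order $1/\sqrt d$, and most of the pool has such a margin. Other values of $N$ call for other final angles.

> **Algorithm 1.** Let $X_1$ be the first $\lceil n/2\rceil$ points of $X$, and let $X_2$ be the rest.
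>
> 1. Predict the first $\lceil d/L\rceil$ points arbitrarily, receiving labels $y_i$. Let $u$ be the unit vector in the direction of $\sum_i y_ix^{(i)}$.
> 2. If $N>n/10$, repeat Round$(X)$ until at most $\max\{n-N,\lceil d\sqrt{\ln L}\rceil\}$ labels are unknown.
> 3. If $N\le n/10$, run Round$(X_1)$ exactly $\lfloor\Phi_1(N)+\frac34\delta M_*\rfloor$ times. Then use $u$ to predict the $N$ points of $X_2$ with the largest $|u\cdot x|$.
> 4. Predict the remaining points arbitrarily.
>
> **Round$(U)$.** Scan $U$ in decreasing order of $|u\cdot x|$. Predict $\operatorname{sign}(u\cdot x)$ if the label of $x$ is unknown, and look the label up otherwise. At the first point that $u$ misclassifies, replace $u$ by the normalization of $u-(u\cdot x)x$ and end the round.

Each round costs at most one mistake.

### 2.2 Proof of Theorem 5

**Lemma 6 (One Update [DKTZ23]).** *If $\theta<\pi/2$, an update on a misclassified point with $|u\cdot x|=\gamma$ produces an angle $\theta'<\pi/2$ with*
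$$\tan^2\theta'\le\tan^2\theta-\frac{\gamma^2}{\cos^2\theta}=\Big(1-\frac{\gamma^2}{\sin^2\theta}\Big)\tan^2\theta.$$

*Proof.* Before normalization, the new vector has squared norm $1-\gamma^2$, and its inner product with $w^*$ is at least $\cos\theta$. Hence $1+\tan^2\theta'\le(1-\gamma^2)/\cos^2\theta$. ∎

Write $y_ix^{(i)}=h_iw^*+\sqrt{1-h_i^2}\,z_i$, where $h_i\ge0$. The $z_i$ are independent uniform unit vectors orthogonal to $w^*$, and they are independent of the $h_i$. Put
$$\omega=\tfrac14\ln\ln L,\qquad\eta_j=e^{j-L}/\sqrt d,\qquad G_j=\{i:h_i\le\eta_j\}.$$

**Lemma 7 (Bands Around the Boundary).** *With high probability, the following hold for all integers $j\ge\omega-2$ and all unit vectors $v\perp w^*$.*

1. *$|G_j|\le2de^j$ and $\sum_{i\in G_j}(v\cdot z_i)^2\le Ce^j$.*
2. *If $j\le L$, some $i\in G_j$ with $x^{(i)}\in X_1$ has $v\cdot z_i\ge s_j$, where $s_j=(1-e^{-2(j-2\ln j)/d})^{1/2}$.*

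*Proof.* For $j\le L$, Fact A and Chernoff's bound show that $|G_j|\le 2de^j$ and that $G_j$ contains at least $de^j/12$ indices from $X_1$. For $j>L$ the bound on $|G_j|$ is trivial. Condition on the $h_i$. Fact C completes part 1.

By Fact A, the cap $\{z:v\cdot z\ge s_j\}$ has measure at least $cj^{3/2}e^{-j}$. By Fact B, every cap of measure at least $Cje^{-j}$ contains some $z_i$ with $i\in G_j$ and $x^{(i)}\in X_1$. Since $j\to\infty$, part 2 follows.

Each $j$ fails with probability $O(e^{-d})$. Only $j\le L+\ln d+1$ need be considered, because $G_j=[n]$ from then on. ∎

Assume from now on that these conclusions hold. Let $\xi=\ln\tan\theta$ and $f(\xi)=L+\min\{\xi,0\}$. Write $u=\cos\theta\,w^*-\sin\theta\,v$ with $v\perp w^*$ a unit vector.

**Lemma 8 (Progress in a Round).** *If $\theta<\pi/2$ and $f(\xi)\ge\omega$, then a round on $X$ or $X_1$ decreases $\xi$ by at least $(1-o(1))f(\xi)/d$.*

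*Proof.* Take $j=\lfloor f(\xi)\rfloor-1$ and $j'=j-2\ln j$. Since $\sin\theta\ge\min\{\tan\theta,1\}/\sqrt2$, we have $\eta_j\le\sin\theta/\sqrt d$. The point supplied by Lemma 7(2) satisfies
$$r:=\frac{-y_i\,u\cdot x^{(i)}}{\sin\theta}\ge\sqrt{1-h_i^2}\,s_j-\frac{h_i}{\sin\theta}\ge s_j-\frac2{\sqrt d}>0.$$
It is therefore misclassified, and the round updates on a point of margin at least $r\sin\theta$. Using $s_j^2\le2j'/d$, we obtain
$$1-r^2\le e^{-2j'/d}+\frac{4\sqrt{2j'}}d\le\exp\Big(-\frac{2j'}d\Big(1-\frac{3e^{2j'/d}}{\sqrt{j'}}\Big)\Big).$$
The ratio $e^{2j'/d}/\sqrt{j'}$ tends to zero. Indeed, it is at most $e^2/\sqrt{j'}$ if $j'\le d$, and at most $d^{-1/2+o(1)}$ otherwise. Since $j'=(1-o(1))f(\xi)$, Lemma 6 finishes the proof. ∎

**Lemma 9 (Few Points Have Small Margin).** *Suppose that $\epsilon\le1$, that $\ell=\ln(\epsilon n/d)\ge2\omega$, and that $\theta<\pi/2$ satisfies $\tan\theta\le\epsilon/\sqrt\ell$. Then at most $\epsilon n$ points of $X$ have $|u\cdot x|\le\epsilon/(100\sqrt d)$.*

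*Proof.* Let $j=\lfloor\ell\rfloor-2$. Then $|G_j|\le\epsilon n/2$ and $\epsilon/(100\sqrt d)\le\eta_j/4$. For $k\ge j$, a point of small margin with index in $G_{k+1}\setminus G_k$ must satisfy
$$\sin\theta\,|v\cdot z_i|\ge\eta_k\cos\theta-\eta_j/4\ge\eta_k/4.$$
By Lemma 7(1), the number of such points over all $k\ge j$ is at most
$$\sum_{k\ge j}\frac{Ce^k\sin^2\theta}{\eta_k^2}\le Cd\,e^{2L-j}\frac{\epsilon^2}{\ell}\le\frac{C\epsilon n}{\ell}\le\frac{\epsilon n}2.\qquad∎$$

#### 2.2.1 Putting Everything Together

**Initialization.** Let $k=\lceil d/L\rceil=o(M_*)$. By Fact A and Markov's inequality, with high probability at least half of $h_1,\dots,h_k$ exceed $1/(\sqrt d\ln L)$. The component of $\sum_{i\le k}y_ix^{(i)}$ orthogonal to $w^*$ has expected squared norm at most $k$, so its squared norm is at most $k\ln L$ with high probability. Step 1 therefore gives $\theta<\pi/2$ and
$$\xi\le\xi_0:=\tfrac12\ln(4L\ln^3L).$$
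The function $f$ is nondecreasing. By Lemma 8, if $\xi_1<\xi_0$ and $f(\xi_1)\ge\omega$, we reach $\xi\le\xi_1$ within
$$1+(1+o(1))\,d\int_{\xi_1}^{\xi_0}\frac{\mathrm d\xi}{f(\xi)}\tag{2}$$
rounds. By Lemma 6, $\xi$ never increases.

**The case $N>n/10$.** Define $\epsilon$ by $\epsilon n=\max\{n-N,\lceil d\sqrt{\ln L}\rceil\}$. Put $\ell=\ln(\epsilon n/d)\ge2\omega$ and $e^{\xi_1}=\epsilon/\sqrt\ell$. Then (2) equals
$$(1+o(1))\Big(\frac{M_*}2+d\ln\frac L\ell+\frac{d\ln\ell}{2\ell}\Big).$$
Consider a later round that leaves more than $\epsilon n$ labels unknown. By Lemma 9, it ends with an update of margin greater than $\epsilon/(100\sqrt d)$. By Lemma 6, there are at most $10^4d/\ell$ such rounds. Moreover,
$$\frac{\ln\ell}\ell-\frac{\ln L}L\le\frac{\ln\ell}\ell\Big(1-\frac\ell L\Big)\le o(1)\cdot\ln\frac L\ell.$$
So Steps 1 and 2 cost at most $(1+o(1))(M_*+d\ln(L/\ell))$, and $d/\ell$ is of lower order than this quantity. The cost is at most $(1+o(1))\Phi(N)$, because $\Phi_1(N)=(1+o(1))M_*$ and $d\ln(L/\ell)\le\Phi_2(N)+d/\ell$.

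Step 4 contributes to $\operatorname{err}(N)$ only if $n-N<\lceil d\sqrt{\ln L}\rceil$. It then adds at most $\lceil d\sqrt{\ln L}\rceil$ mistakes, while $\Phi(N)=(1+o(1))d\ln L$.

**The case $N\le n/10$.** Put $a=\ln(N/d)$, $b=\ln(n/N)$, and $e^{2\xi_1}=L^{-\delta}(1+b)/(1+a)$. Since $|\xi_1|\le\ln L$, the bound (2) is $\Phi_1(N)+(\delta/2+o(1))M_*$. Thus Step 3 reaches $\xi\le\xi_1$.

There is a threshold $\gamma$ with
$$\Pr_{x\sim\mathbb S_d}[|x_1|\ge\gamma]\ge4N/n,\qquad d\gamma^2\ge(1+b)L^{-o(1)}.$$
By Fact A, we may take $\gamma^2=1-e^{-b/(d-1)}$ when $b$ exceeds a large constant, and $\gamma=1/(2\sqrt d)$ otherwise. The hypothesis $u$ is independent of $X_2$, so with high probability all $N$ selected points have margin at least $\gamma$.

Condition on $u$ and on the values $u\cdot x$ for $x\in X_2$. By Fact A, each selected point is misclassified with probability at most
$$\exp\big(-(d-2)\gamma^2\cot^2\theta/2\big)\le\exp\big(-(1+a)L^{\delta/2}\big)\le e^{-a}/L.$$
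These points therefore cost at most $d/L$ mistakes in expectation, and $o(M_*)$ with high probability. The total is at most $\Phi_1(N)+(\frac34\delta+o(1))M_*$. Since $|\Phi_2(N)|=O(d/L)$ and $\Phi(N)\ge-o(M_*)$, Theorem 5 follows. ∎

## 3 A Lower Bound for Weak and Strong Learners

**Theorem 10 (Lower Bound).** *Assume (1), fix $\delta\in(0,1/10)$, and let $w^*$ be uniform on $\mathbb S_d$. For every learner and every $d\le N\le(1-e^{-\sqrt L})n$, with probability $1-o(1)$,*
$$\operatorname{err}(N)\ge(1-o(1))\Phi(N)-2\delta M_*.$$

By averaging, every learner also obeys this bound for some fixed target.

### 3.1 Roadmap of the Proof of Theorem 10

A *signed subset* is a subset $S\subseteq X$ with a sign $y_x$ for each $x\in S$. Its *version space* is $K=\{v\in\mathbb S_d:y_x\,v\cdot x\ge0\text{ for all }x\in S\}$, and its *information* is $\ln(1/\sigma(K))$.

Suppose for this overview that $L\ll d$. We show that a signed subset with information $I$, where $d/L\ll I\ll d$, has at most about $d\,e^{2LI/d}$ points. A mistake at that stage conveys at most about $2LI/d$ nats, so it multiplies $I$ by at most about $1+2L/d$. Raising $I$ from $d/L$ to $d$ thus takes $M_*/2$ mistakes.

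We also show that labeling a constant fraction requires $I\approx\frac d2\ln L$. No mistake conveys more than about $L$ nats, so this takes another $M_*/2$ mistakes.

### 3.2 Proof of Theorem 10

Put $D=d-1$ and $g(s)=e^{2s/D}-1$. By Fact A, if $I\ge\ln2$, a uniform point $v$ of the cap of measure $e^{-I}$ about the first basis vector satisfies
$$\Pr\Big[\frac{v_1^2}{1-v_1^2}\le g(I)\Big]\ge\frac12.\tag{3}$$
The first lemma says that a large set of hypotheses is nearly unanimous on only a small set of points.

**Lemma 11 (Nearly Unanimous Points).** *Let $s\le1/2$. Suppose that a uniform point of the cap of measure $s$ about the first basis vector satisfies $x_1^2/(1-x_1^2)\le\beta$ with probability at least $q$. Let $I\ge\ln2$ and $0<t\le L$ satisfy $g(I)\beta=1-e^{-2t/D}$, and put $p=cqe^{-t}/\sqrt L$. Then, for every $K\subseteq\mathbb S_d$ of measure $e^{-I}$, the set*
$$B=\Big\{x:\Pr_{v\sim K}[v\cdot x<0]<p\Big\}$$
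*has measure at most $s$.*

*Proof.* Otherwise, choose $B'\subseteq B$ of measure $s$. Independent uniform points $v\in K$ and $x\in B'$ have $v\cdot x<0$ with probability less than $p$. By Fact D, the same is true when $K$ and $B'$ are replaced by caps of the same measures about the first basis vector.

In these caps $v_1,x_1\ge0$, and
$$v\cdot x=v_1x_1+\sqrt{(1-v_1^2)(1-x_1^2)}\,Z,$$
where $Z$ is independent of $v_1,x_1$ and is distributed as a coordinate of a uniform point of $\mathbb S_{d-1}$. By (3) and Fact A,
$$\Pr[v\cdot x<0]\ge\frac q2\Pr\big[Z<-\sqrt{g(I)\beta}\,\big]\ge\frac{c'qe^{-t}}{1+\sqrt t}\ge p$$
for a small enough constant $c$. This is a contradiction. ∎

We now transfer this statement to the pool, where the version space may depend on the sample in an arbitrary way.

**Proposition 12 (Many Labels Require Much Information).** *With high probability over $X$, every signed subset, of any size $N$ and information $I$, satisfies the following. Put $a=\ln(N/d)$ and $b=\ln(n/N)$.*

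*(a) If $a\ge\ln^2L$, then $g(I)\,g(b+5)\ge1-e^{-2(a-4\ln L)/D}$.*

*(b) If $N=(1-\epsilon)n$ with $e^{-\sqrt L}\le\epsilon\le1/100$, then $g(I)\ge L^{1-o(1)}/\epsilon^2$.*

*Proof.* Fix $N$ and choose parameters as follows.

| Case | $s$ | $\beta$ | $q$ | $t$ |
|---|---|---|---|---|
| (a) | $e^{-b-5}$ | $g(b+5)$ | $1/2$ | $a-4\ln L$ |
| (b) | $1/2-5\epsilon$ | $2(36\epsilon)^2/d$ | $\epsilon$ | $L/2$ |

The hypothesis on caps in Lemma 11 holds in case (a) by (3). It holds in case (b) because $\Pr[x_1\ge36\epsilon/\sqrt d]\le1/2-6\epsilon$, by Fact A.

Define $\bar I$ by $g(\bar I)\beta=1-e^{-2t/D}$. In case (b), $1-e^{-L/D}\ge(L/D)e^{-L/D}$ gives $g(\bar I)\ge L^{1-o(1)}/\epsilon^2$. So in both cases it suffices to rule out the event $\mathcal E$ that some signed subset of size $N$ has information less than $\bar I$. Every nonempty signed subset has information at least $\ln2$, so we may assume $\bar I\ge\ln2$.

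Let $p$ be as in Lemma 11, and put $r=\lceil L/p\rceil$. Since $g(\bar I)\le2t/(D\beta)\le e^L$, we have $\bar I\le dL$. Therefore
$$r\bar I\le CdL^{5/2}e^t/q\le\begin{cases}N&\text{in case (a),}\\ \epsilon n&\text{in case (b).}\end{cases}\tag{4}$$

Draw $v^{(1)},\dots,v^{(r)}$ uniformly from $\mathbb S_d$, independently of each other and of $X$. Let $A^+=\{x:v^{(k)}\cdot x\ge0\text{ for all }k\}$ and $A=A^+\cup(-A^+)$. Put $\mu=2s+4d/n$. We estimate in two ways the probability of the event
$$\mathcal F=\{\sigma(A)\le\mu\ \text{ and }\ |A\cap X|\ge N\}.$$
Conditioning on the $v^{(k)}$ gives $\Pr[\mathcal F]\le\Pr[\operatorname{Bin}(n,\mu)\ge N]$.

Now condition instead on a pool in $\mathcal E$. Choose a set $K$ of measure exactly $e^{-\bar I}$ inside the version space of an offending subset. With probability $e^{-r\bar I}$, all the $v^{(k)}$ lie in $K$, and then $|A\cap X|\ge N$. Given this, the expected measure of $A^+\setminus B$ is at most $(1-p)^r\le d/n$, where $B$ is the set in Lemma 11. By that lemma and Markov's inequality, $\sigma(A)\le\mu$ with conditional probability at least $1/2$. Hence
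$$\Pr[\mathcal E]\le2e^{r\bar I}\Pr[\operatorname{Bin}(n,\mu)\ge N].$$

In case (a), $\mu\le N/(25n)$, so the binomial tail is at most $(e/25)^N\le e^{-2N}$. In case (b), $\mu\le1-9\epsilon$, so Chernoff's bound gives a tail of at most $e^{-3\epsilon n}$. By (4), $\Pr[\mathcal E]$ is at most $2e^{-N}$ or $2e^{-2(n-N)}$, respectively. These bounds sum to $o(1)$ over the relevant $N$. ∎

Fix a pool satisfying Proposition 12, and fix the learner's random bits. Let $I_j$ be the information of the first $j$ points selected, with their true labels. Define
$$\kappa=\frac d{L^3},\qquad\lambda_j=\ln\Big(1+\frac j\kappa\Big),\qquad J_j=DL^{\delta-1}+\sum_{\substack{i\le j\\ \text{step }i\text{ is a mistake}}}\lambda_i.$$

**Lemma 13 (Mistakes Pay for Information).** *With probability at least $1-1/L$ over $w^*$, we have $I_j\le J_j$ for all $j$.*

*Proof.* The first $j$ mistake indicators determine the first $j$ steps of the run, and conversely. The observed string of indicators therefore has probability $e^{-I_j}$.

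Let $\pi_j$ be the probability of the same string when its bits are independent and bit $i$ equals $1$ with probability $\kappa/(i+\kappa)$. Then $\pi_je^{I_j}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays below $L$ with probability at least $1-1/L$. On this event, $I_j\le\ln L+\ln(1/\pi_j)$ for all $j$.

A mistake at step $i$ contributes $\lambda_i$ to $\ln(1/\pi_j)$. The correct steps together contribute at most
$$\sum_{i\le n}\ln(1+\kappa/i)\le\int_0^n\ln(1+\kappa/z)\,\mathrm dz\le\kappa(1+\lambda_n)\le2d/L^2.$$
Finally, $\ln L+2d/L^2\le DL^{\delta-1}$ by (1). ∎

Put $J^*=DL^{-\delta}$. For $J\ge J_0$, define the increasing potential
$$\phi(J)=\frac D{2L}\ln\frac{\min\{J,J^*\}}{J_0}+\frac{\max\{J-J^*,0\}}L.$$

**Lemma 14 (One Unit per Mistake).** *On the event of Lemma 13, each mistake increases $\phi(J_j)$ by at most $1+o(1)$.*

*Proof.* Suppose step $j$ is a mistake, and put $J=J_{j-1}$. If $J\ge J^*$, the increase is $\lambda_j/L\le\lambda_n/L=1+o(1)$.

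Suppose $J<J^*$. If $j-1\ge de^{\ln^2L}$, apply Proposition 12(a) to the first $j-1$ points. With $t=\ln((j-1)/d)-4\ln L$, it gives
$$1-e^{-2t/D}\le g(J)g(L)=(1+o(1))\frac{2J}Dg(L).$$
The right side is at most $L^{-\delta+o(1)}$, so $t\le(1+o(1))Jg(L)$. Also $\lambda_j=t+O(\ln L)$. If instead $j-1<de^{\ln^2L}$, then $\lambda_j=O(\ln^2L)$.

Since $Jg(L)\ge2L^\delta$, both cases give $\lambda_j\le(1+o(1))Jg(L)$. By Bernoulli's inequality,
$$\frac{J_j}J\le(1+g(L))^{1+o(1)}=e^{(1+o(1))2L/D}.$$
In particular, $J_j\le DL^{-\delta+o(1)}\le D/2$. On $[J_0,D/2]$ we have $\phi'(z)\le D/(2Lz)$. The increase is thus at most $\frac D{2L}\ln(J_j/J)\le1+o(1)$. ∎

#### 3.2.1 Putting Everything Together

We have $\ln g(J)\le2J/D+\ln\min\{2J/D,1\}$. Applying this on each side of $J^*$ gives
$$\phi(J)\ge\frac D{2L}\big(\ln(Lg(J))-2\delta\ln L-2\big)\qquad(J\ge J_0).$$
Since $\phi(J_0)=0$ and $J_N\ge I_N$, Lemma 14 yields
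$$(1+o(1))\operatorname{err}(N)\ge\frac D{2L}\ln\big(Lg(I_N)\big)-(\delta+o(1))M_*.\tag{5}$$

First let $N\le0.99n$, so that $|\Phi_2(N)|=o(M_*)$. Define $a,b$ as in Proposition 12. If $a<\ln^2L$, then $\Phi(N)=o(M_*)$ and there is nothing to prove. Otherwise, combine Proposition 12(a) with $1-e^{-z}\ge ze^{-z}$ and $e^z-1\le ze^z$:
$$g(I_N)\ge\frac{a-4\ln L}{b+5}\,e^{-2L/D}\ge L^{-o(1)}\,\frac{1+a}{1+b}.$$
Substituting into (5) proves the claim.

Finally, let $N=(1-\epsilon)n$ with $e^{-\sqrt L}\le\epsilon\le1/100$. By Proposition 12(b), the main term of (5) is at least $(1-o(1))(d/L)\ln(L/\epsilon)=(1-o(1))\Phi(N)$. This proves Theorem 10. ∎

## 4 A Lower Bound for Nearly Perfect Learners

**Theorem 15 (The End of the Pool).** *Assume (1), fix $\delta\in(0,1/10)$, and let $w^*$ be uniform on $\mathbb S_d$. For every learner and every $N=(1-\epsilon)n$ with $0\le\epsilon<e^{-\sqrt L}$, with probability $1-o(1)$,*
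$$\operatorname{err}(N)\ge(1-4\delta)\Phi(N).$$

### 4.1 Roadmap of the Proof of Theorem 15

Once the target is known to accuracy $\rho$, only about $n\rho$ labels are in doubt. A mistake should then convey only $\ln(n\rho/d)$ nats. Volume alone cannot prove this, because a version space of small volume may be very long in some directions.

We instead mark the first time at which every consistent hypothesis near the target has many labeled points of margin about $\rho$. Few histories are possible before that time, and the nearby version space is small after it. Comparing the two counts at consecutive scales forces mistakes.

### 4.2 Proof of Theorem 15

Multiply the points and the target by independent random radii, so that the points are standard Gaussian vectors and $w^*$ is uniform in the Euclidean unit ball $\mathbb B$. This changes no label. Define
$$\|v\|_X=\max\Big\{\|v\|_2,\ \max_{x\in X}|x\cdot v|\Big\},\qquad\Delta=\ln^2L,\qquad R=e^\Delta,\qquad\rho_j=R^{-j}.$$
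We call the balls of this norm *$X$-balls*. By (1), the factors $n$, $C^d$, and $L^{Cd}$ are all $R^{o(d)}$.

**Lemma 16 (Regularity of the Pool).** *With high probability, the following hold.*

1. *The unit $X$-ball has volume at least $L^{-Cd}\operatorname{vol}(\mathbb B)$.*
2. *Every matrix whose rows are $d$ distinct pool points has at most $\delta d$ singular values below $\sqrt d/L$.*
3. *For all $v\in\mathbb B$ and $\rho\in(0,1]$, at least $cn\rho-CdL$ pool points have $|x\cdot v|\le\rho$. If $\|v\|_2\ge1/4$, at most $C(n\rho+dL)$ do.*

*Proof.* With high probability, all pool points have $\|x\|_2^2\le dL$. Let $Y\sim\mathcal N(0,(4dL^2)^{-1}\mathrm{Id})$. Each event $|x\cdot Y|\le1$ has probability at least $1-e^{-2L}$. By Fact E, they all hold with probability at least $(1-e^{-2L})^n\ge e^{-d}$. Also $\Pr[\|Y\|_2>1]\le e^{-dL}$, so $\Pr[\|Y\|_X\le1]\ge e^{-d}/2$. The density of $Y$ is at most $(2dL^2/\pi)^{d/2}$, and $\operatorname{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$. This proves part 1.

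By Fact F, part 2 fails with probability at most $\binom nd(C/(\delta L))^{\delta^2d^2}$. This is $o(1)$, because $\binom nd\le e^{d(L+1)}$ and $L=o(d\ln L)$. Part 3 is Fact B for slabs. ∎

Fix such a pool and the learner's random bits. Let $V_j$ be a maximal $\rho_j$-separated subset of $\mathbb B$ in the norm $\|\cdot\|_X$. A *level-$j$ cell* is the intersection of $\mathbb B$ with an $X$-ball of radius $\rho_j$ centered in $V_j$. Comparing volumes shows that $|V_j|\le\rho_j^{-d}R^{o(d)}$, and that any $X$-ball of radius $\rho_j$ meets at most $5^d$ level-$j$ cells.

A *transcript* $T$ is the sequence of labeled points in an initial segment of a possible run. Let $K_T$ be the convex cone of vectors $v$ with $y\,x\cdot v\ge0$ for all $(x,y)\in T$.

Let $Q$ be a level-$(j-1)$ cell. We call $(T,Q)$ *$j$-tight* if, for every $v\in K_T\cap Q$, at least $2d$ points of $T$ have $|x\cdot v|\le2\rho_j$. Otherwise we call it *$j$-loose*.

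**Lemma 17 (Few Pairs Are Loose).** *There are at most $\rho_j^{-d}R^{o(d)}$ pairs that are $j$-loose.*

*Proof.* Let $v$ witness that $(T,Q)$ is loose, and choose $\hat v\in V_j$ with $\|v-\hat v\|_X\le\rho_j$. A point of $T$ with $|x\cdot\hat v|>\rho_j$ has label $\operatorname{sign}(x\cdot\hat v)$. The other points of $T$ have $|x\cdot v|\le2\rho_j$, so there are fewer than $2d$ of them.

By simulating the learner, we can therefore recover $T$ from $\hat v$, the length of $T$, and $2d$ bits. Given $\hat v$, there are at most $5^d$ choices for $Q$. ∎

**Lemma 18 (Tight Pairs Are Small).** *If $(T,Q)$ is $j$-tight, then $K_T\cap Q$ can be covered by $R^{\delta d+o(d)}$ $X$-balls of radius $\rho_j$.*

*Proof.* Write $\rho=\rho_j$, and assume $K_T\cap Q$ is nonempty. Let $P$ be a maximal $\rho$-separated subset of it in $\|\cdot\|_X$. We must bound $|P|$.

The average $\bar v$ of $P$ lies in $K_T\cap Q$. So there is a set $S$ of $2d$ points of $T$ with $|x\cdot\bar v|\le2\rho$. All members of $P$ lie on the same side of each $x\in S$, so the average of $|x\cdot v|$ over $v\in P$ equals $|x\cdot\bar v|$.

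By Markov's inequality, at least half of the $v\in P$ satisfy $\sum_{x\in S}|x\cdot v|\le8d\rho$. Each of these has $|x\cdot v|\le8\rho$ for at least $d$ points of $S$. Hence a single set of $d$ points works for every $v$ in some $P'\subseteq P$ with $|P'|\ge4^{-d}|P|/2$.

By Lemma 16(2), $P'$ lies within Euclidean distance $8L\rho$ of a subspace $E$ of dimension at most $\delta d$. It also lies within distance $R\rho$ of the center of $Q$. The disjoint open $X$-balls of radius $\rho/2$ around $P'$ thus fit in the product of a Euclidean ball of radius $2R\rho$ in $E$ and one of radius $9L\rho$ in $E^\perp$. The product of the unit balls of $E$ and $E^\perp$ lies in $\sqrt2\,\mathbb B$. So this region has volume at most $R^{\delta d}(CL\rho)^d\operatorname{vol}(\mathbb B)$, and Lemma 16(1) gives $|P|\le R^{\delta d+o(d)}$. ∎

#### 4.2.1 Putting Everything Together

Let $T_t$ be the transcript after $t$ steps. Let $Q_j$ be a level-$j$ cell containing $w^*$, chosen by a fixed rule. Let $\tau_j$ be the first $t$ for which $(T_t,Q_{j-1})$ is $j$-tight, and note that $\tau_j\ge1$. Put
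$$\Lambda=\ln(e+\epsilon n/d),\qquad L_j=\ln(n\rho_j/d)=L-j\Delta,$$
and let $m$ be the largest integer with $L_m\ge\Lambda+\Delta$.

For $1\le j\le m$ we have $n\rho_j\ge R(d+\epsilon n)$. By Lemma 16(3), every $v\in\mathbb B$ has at least $\epsilon n+2d$ pool points with $|x\cdot v|\le\rho_j$. Therefore $\tau_j\le N$.

Fix $1\le j<m$, and put $k_j=(1-3\delta)d\Delta/L_j$, so that $d/L\le k_j\le d$. Call a target *bad* if $\|w^*\|_2\ge1/2$ and fewer than $k_j$ mistakes occur in $(\tau_j,\tau_{j+1}]$. The interval is empty if $\tau_{j+1}\le\tau_j$. We count the objects that bad targets can produce.

1. The pair $(T_{\tau_j},Q_{j-1})$ is a loose pair extended by one label. By Lemma 17, it has at most $\rho_j^{-d}R^{o(d)}$ possible values.
2. Given this tight pair, Lemma 18 leaves at most $R^{\delta d+o(d)}$ possibilities for $Q_j$.
3. The center of $Q_j$ has Euclidean norm at least $1/4$. By Lemma 16(3), it determines all labels outside a known set of at most $Cde^{L_j}$ points. Given $T_{\tau_j}$, the transcript $T_{\tau_{j+1}}$ is then determined by its length and by the points of this set on which the learner errs during $(\tau_j,\tau_{j+1}]$. The number of possibilities is at most
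$$(n+1)\big(Cde^{L_j}/k_j\big)^{k_j}\le R^{(1-3\delta)d+o(d)}.$$

Given all three, the target lies in $K_{T_{\tau_{j+1}}}\cap Q_j$. By Lemma 18, this set has probability at most $\rho_{j+1}^dR^{\delta d+o(d)}$. Multiplying the four bounds shows that the target is bad with probability at most $R^{-\delta d+o(d)}$.

We have $m\le L$ and $\Pr[\|w^*\|_2<1/2]=2^{-d}$. So with high probability, every interval $(\tau_j,\tau_{j+1}]$ with $1\le j<m$ contains at least $k_j>0$ mistakes. Then $\tau_1<\dots<\tau_m\le N$, and since $\Delta/L_j\ge\ln(L_{j-1}/L_j)$,
$$\operatorname{err}(N)\ge\sum_{j=1}^{m-1}k_j\ge(1-3\delta)\,d\ln\frac L{L_{m-1}}\ge(1-3\delta)\,d\ln\frac L{\Lambda+3\Delta}.$$

It remains to compare this with $\Phi(N)$. We have $1\le\Lambda\le L-\sqrt L+1$, and on this range $\ln(1+3\Delta/\Lambda)=o(\ln(L/\Lambda))$. For $\Lambda\le\sqrt L$, the left side is $O(\ln\ln L)$ while $\ln(L/\Lambda)\ge\frac12\ln L$. For larger $\Lambda$, concavity gives $\Lambda\ln(L/\Lambda)\ge\sqrt L/2\gg\Delta$.

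Hence $\operatorname{err}(N)\ge(1-3\delta-o(1))\Phi_2(N)$. Finally, $\Phi_2(N)\ge d/(2\sqrt L)$, which dominates $\Phi_1(N)=O(M_*)$. This proves Theorem 15. ∎

## Appendix A: Preliminaries and Notation

We write $\sigma$ for the uniform probability measure on the sphere, and $x_1$ for the first coordinate of $x$. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability $1-o(1)$. All $o(\cdot)$ terms are taken under (1) with $\delta$ fixed, uniformly in $N$ and in the learner. We often use two consequences of (1): $L=o(d\ln L)$ and $e^{L/d}=L^{o(1)}$.

**Fact A (Caps and Bands).** *Let $x$ be uniform on $\mathbb S_k$, with $k$ large. For $t\in[0,1]$,*
$$t/3\le\Pr\big[|x_1|\le t/\sqrt k\big]\le t.$$
*For $t\in[0,1)$ and $\psi=-\frac{k-1}2\ln(1-t^2)$,*
$$\frac{ce^{-\psi}}{1+\sqrt\psi}\le\Pr[x_1\ge t]\le\frac12e^{-\psi}.$$

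*Proof.* The density of $\sqrt k\,x_1$ converges uniformly on $[-1,1]$ to the standard Gaussian density, which gives the first claim. The variable $x_1^2$ has density proportional to $s^{-1/2}(1-s)^{(k-3)/2}$. Substituting $s=t^2+(1-t^2)s'$ gives
$$\Pr[x_1^2\ge t^2]=e^{-\psi}\;\mathbf E\frac{|x_1|}{\sqrt{t^2+(1-t^2)x_1^2}}.$$
The expectation is at most $1$. It is at least $c/(1+t\sqrt k)$, because $|x_1|\ge1/(2\sqrt k)$ with probability at least $1/2$. Finally, $(k-1)t^2\le2\psi$. ∎

**Fact B (Relative Vapnik–Chervonenkis Bounds; see [BBL05, Theorem 5.1]).** *Draw $m\ge3d$ independent points from a distribution $P$ on $\mathbb R^d$. With probability at least $1-e^{-d}$, every affine halfspace or slab $A$ contains at least $mP(A)/2-Cd\ln(m/d)$ and at most $2mP(A)+Cd\ln(m/d)$ of them.*

**Fact C (Operator Norm [Ver18, Theorem 4.6.1]).** *Let $z_1,\dots,z_m$ be independent uniform points of $\mathbb S_{d-1}$. With probability at least $1-2e^{-d}$, all unit vectors $v$ satisfy $\sum_i(v\cdot z_i)^2\le C(1+m/d)$.*

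**Fact D (Spherical Rearrangement [BT76]).** *Let $F:[-1,1]\to[0,\infty)$ be bounded and nondecreasing. Among measurable sets $A,B\subseteq\mathbb S_d$ of prescribed measures, the integral $\int_A\int_BF(v\cdot x)\,\mathrm d\sigma(x)\,\mathrm d\sigma(v)$ is maximized by caps with a common center.* We use $F(t)=\mathbf 1\{t\ge0\}$.

**Fact E (Symmetric Slabs [Šid67]).** *For a centered Gaussian vector $Y$ and fixed vectors $a_1,\dots,a_n$,*
$$\Pr[\,|a_i\cdot Y|\le1\text{ for all }i\,]\ge\prod_i\Pr[\,|a_i\cdot Y|\le1\,].$$

**Fact F (Small Singular Values [Sza91]; see [Ngu18, Theorem 1.2]).** *Let $1\le k\le d$ and $\eta>0$. The $k$-th smallest singular value of a $d\times d$ matrix with independent standard Gaussian entries is at most $\eta k/\sqrt d$ with probability at most $(C\eta)^{k^2}$.*
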